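# A randomized low-storage method for nonsmooth and nonconvex minimization with work per serious step subpolynomial in the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method that finds, with probability 0.99, a Goldstein $(\delta,\varepsilon)$-stationary point of a Lipschitz function on $\mathbb R^N$. The function need not be convex or semismooth. The method requires a Lipschitz constant $L$, a bound $\Delta$ on the initial gap, and an oracle for function values that answers repeated queries in the same way. Its storage is $N$ times a polylogarithmic number of bits. For every $c>0$ it makes at most $\exp(O_c(1+\log^4N))\,(L/\varepsilon)^c\,\Gamma\log\Gamma$ evaluations, where $\Gamma=2+\Delta/(\delta\varepsilon)$. If the storage is increased by a factor of about $N^c$, the dependence on $N$ becomes polynomial. Methods based on subgradient aggregation have the factor $(L/\varepsilon)^2$ in place of $(L/\varepsilon)^c$. Thus, when $L/\varepsilon$ is sufficiently large relative to $N$, this factor is not a necessary price of small storage.

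*Mathematics Subject Classification:* Primary 90C56, Secondary 90C60, 65K05.

*Keywords:* Nonsmooth optimization, locally Lipschitz functions, descent methods, bounded storage, oracle complexity.

## 1. Introduction

We study how fast a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$ can be brought to approximate stationarity when only a few vectors can be stored. We are given a point $x^1$ and numbers $\delta>0$, $0<\varepsilon\le L$ and $\Delta$ such that

$$f(x^1)-\inf f\le\Delta,\qquad f\text{ is $L$-Lipschitz on }B(x,\delta)\text{ whenever }f(x)\le f(x^1).\tag{1.1}$$

A point $x$ is *$(\delta,\varepsilon)$-stationary* if the convex hull of the Clarke subdifferentials $\partial f(y)$, $y\in B(x,\delta)$, contains a vector of norm at most $\varepsilon$. Goldstein's conceptual method [11] uses this whole hull and reaches such a point in order $\Delta/(\delta\varepsilon)$ serious steps. The difficulty lies in the work and storage needed for one such step.

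Kiwiel [13] showed that a nonconvex bundle method still converges when its past subgradients are compressed into one aggregate. He presented the number of stored subgradients as a means of trading storage for speed. The known finite-time bounds display such a trade-off.

- Randomized methods that keep one aggregate need $O(\Delta L^2/(\delta\varepsilon^3))$ subgradients [7,8,26]. This order cannot be improved when $N$ may grow with the accuracy [15]. With function values alone, the bound is $N$ times larger [17].
- The cutting plane method of Davis et al. [8] needs $\tilde O(N\Delta L/(\delta\varepsilon^2))$ subgradients, but its storage is at least quadratic in $N$.

For convex functions, the trade-off was posed as a problem by Woodworth and Srebro [25]; see [3] for algorithms and [18,19] for lower bounds. Blanchard [2] proved that for convex feasibility a cost of essentially $\varepsilon^{-2}$ is unavoidable with linear storage, if the separation oracle may change from one iteration to the next.

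We prove that, for every $f$ satisfying (1.1), nearly linear storage suffices to reduce the exponent of $L/\varepsilon$ in the cost of a serious step from 2 to $o(1)$. Let

$$\lambda=\lceil\log(10^5NL/\varepsilon)\rceil,\qquad \Gamma=2+\Delta/(\delta\varepsilon).$$

With $O(N(\lambda^8+\log\Gamma))$ bits, our method makes at most

$$\Gamma\log\Gamma\cdot\exp O\big(\sqrt\lambda\,\log^2(N\lambda)+\log^3(N\lambda)\big)$$

function evaluations. With $O(N^{1+c}\lambda^8+N\log\Gamma)$ bits, for any fixed $c\in(0,1)$, it makes $O_c(N^{C(c)}(L/\varepsilon)^c\,\Gamma\log\Gamma)$ evaluations. The first bound improves on those listed above once $\log(L/\varepsilon)$ exceeds a large multiple of $\log^4N$. The second does so once $L/\varepsilon$ exceeds a fixed power of $N$. We know of no earlier method with subquadratic storage that lowers the exponent 2 for general Lipschitz functions at a polynomial or quasi-polynomial cost in $N$.

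The method is randomized. Deterministic methods need exponentially many calls in $N$ at fixed small accuracies [9,16]. The method also relies on asking the oracle the same question again, which is not possible in the model of [2].

Several ingredients are borrowed:

- Gaussian smoothing [21] and randomly stopped stochastic descent [10];
- adaptation of a metric or covariance, as in space dilation [23] and evolution strategies [12];
- the merge-and-reduce technique [1,20];
- the use of a random subspace as a sample, which appears for a different purpose in [14].

The main new steps are an extrapolation formula that recovers a Gaussian average from a random subspace of low dimension (Lemma 3.2), and a dilation procedure built on it that needs no convexity.

Section 2 states the method and Section 3 proves the bounds. Section 4 contains conclusions. Finite arithmetic and the accounting of storage are treated in the Appendix.

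We use the following conventions. The oracle returns $f(y)-f(x^1)$ at a dyadic point $y$ to a requested accuracy, and gives the same answer to the same request. We take $x^1=0$. Storage includes all workspace and all retained random bits. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\mathcal N(0,\Sigma)$ for the centred Gaussian law with covariance $\Sigma$. Logarithms are natural unless a base is shown.

## 2. The method

We first describe the idea. Suppose that $x$ is not $(\delta,\varepsilon)$-stationary. Let $-u$ be the unit vector in the direction of the shortest element of the hull above. Lebourg's mean value theorem [5, Theorem 2.3.7] gives

$$f(y+tu)\le f(y)-\varepsilon t\quad\text{whenever }t\ge0\text{ and }y,\ y+tu\in B(x,\delta).\tag{2.1}$$

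We start with a very small Gaussian cloud around $x$. We stretch it in all directions in which the mean of a truncation of $f$ does not grow. The unknown $u$ is among these directions. Once the cloud is long in the direction $u$, (2.1) forces a fixed fraction of it to lie well below $f(x)$.

The covariance of the cloud has $N^2$ entries and is never stored. We store *records*, each consisting of a point and $k$ sample vectors, from which its entries can be recomputed. Records play the part that aggregate subgradients play in [13].

Let $C_0$ and $C_1$ be sufficiently large absolute integers, chosen in this order, and put $q=C_0N\lambda$. The user chooses an integer $d$ and an odd integer $k$ with

$$1\le d\le3\lceil\log q\rceil,\qquad 1200\,d\,q^{3/d}\le k\le q.\tag{2.2}$$

Let $K$ be the least power of two with $\log K\ge\max\{\log q,(\lambda\log q/d)^{1/2}\}$. Set

$$T=\lceil\lambda/\log K\rceil,\qquad \eta=K^{-C_1d},\qquad h=\eta^2,\qquad \nu=h^{12d},$$

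$$r=\lceil3\log_2q\rceil,\qquad m=4r^3,\qquad \beta=2^{-r}/m,\qquad \sigma=\frac{\delta\nu^6}{4(7K)^T},\qquad \tau=200NL\sigma .$$

Since $e^\lambda\le K^T\le Ke^\lambda$, we have

$$K^T\ge10^5NL/\varepsilon,\qquad \tau\ge\frac{\delta\varepsilon\,\nu^6}{10^4\,7^TK}.\tag{2.3}$$

The constants implied in expressions $K^{O(1)}$ and $K^{O(d)}$ will be independent of $C_1$. Hence $K^{O(d)}\eta$ can be made smaller than any fixed power of $1/K$.

### 2.1. Algorithm

*Step 0: Initialization.* Set $x=x^1$.

*Step 1: Start of a trial.* Set $x_0=x$ and $B_0=\sigma I$.

*Step 2: Dilation.* For $j=0,\dots,T-1$, let $\varphi_j(y)$ be the number $(f(x_j+B_jy)-f(x))/\tau$ truncated to $[-1,1]$. Apply Procedure 2.2 to $\varphi_j$, obtaining a vector $c$ and a matrix $P_j$. Set $x_{j+1}=x_j+B_jc$ and $B_{j+1}=B_jP_j$. We call this *stage* $j$.

*Step 3: Descent test.* Draw $z\sim\mathcal N(0,2I)$ and set $y=x_T+B_Tz$. Evaluate $f(x)$ and $f(y)$ to within $\tau/8$. If the computed decrease is at least $\tau/2$, take a serious step: set $x=y$. Otherwise the trial is a null step.

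*Step 4: Stopping criterion.* If the last $\lceil3\log(100(1+4\Delta/\tau))\rceil$ trials were all null steps, return $x$. Otherwise go to Step 1.

Within a stage we write $\varphi=\varphi_j$. The state of the stage is a centre $c$ and a covariance $\Sigma\succeq I$. Two operations are used.

**Reduction.** To *reduce $\Sigma$ to* $\Sigma'\preceq\Sigma$, add to $c$ a vector drawn from $\mathcal N(0,\Sigma-\Sigma')$, and replace $\Sigma$ by $\Sigma'$.

**Drawing a record.** Draw an $N\times k$ matrix $S$ with independent $\mathcal N(0,\Sigma)$ columns. Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$. For multi-indices $\alpha\in\mathbb Z_+^k$ and $\gamma\in\mathbb Z_+^N$ with $|\alpha|<d$ and $|\gamma|<2d$, put

$$\chi_\alpha(y)=\mathbb E_\theta\big[\theta^\alpha\varphi(c+y+S\theta)\big],\qquad g_{\alpha\gamma}=\partial^\gamma\nabla\chi_\alpha(0).\tag{2.4}$$

The derivatives are meant for the mollified $\varphi$ of Section 3. The algorithm computes estimates $\hat g_{\alpha\gamma}$ of them, by making two replacements:

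- $\mathbb E_\theta$ is replaced by the average over $1/\nu$ pairwise independent copies of $\theta$, generated from a short seed [4];
- every derivative is replaced by the forward difference quotient with step $h$.

The record is $(c,S,\text{seed})$, and its matrix is

$$M=\eta^{-2}\sum_{\alpha,\gamma}\hat g_{\alpha\gamma}\hat g_{\alpha\gamma}^{\mathsf T}.\tag{2.5}$$

The sum has $q^{O(d)}$ terms.

### 2.2. Dilation Procedure

(a) Set $c=0$, $\ell=1$ and $A=0$.

(b) *Start of an epoch.* Set $\Pi=(I+A)^{-1}$ and $a=1$, and open an empty list of records with matrices $M_i$ and weights $w_i$. Throughout the epoch,

$$\Sigma=I+\ell\Big(a\Pi+\sum_iw_iR_i\Big),\qquad R_i=(I+A+M_i)^{-1}.$$

Perform $1/\beta$ *rounds*, each consisting of (c), (d) and (e).

(c) *Centring.* Choose $t$ uniformly from $\{0,\dots,\nu^{-3}-1\}$. Repeat $t$ times: draw $z\sim\mathcal N(0,\Sigma)$ and replace $c$ by $c-\nu^2\varphi(c+z)z$.

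(d) *Stretching.* Draw a record at $(c,\Sigma)$ and add it to the list with weight $\beta$.

(e) *Merging.* While the list contains $2m$ records of a common weight $w$, split them into $m$ pairs. From each pair keep one record, chosen by a fair coin, and give it weight $2w$. Decrease $a$ by $mw/r$, and reduce $\Sigma$ to its new value.

(f) *End of the epoch.* The list now consists of $m$ records of weight $1/m$. Retain them, add their matrices to $A$, multiply $\ell$ by $3/2$, and reduce $\Sigma$ to $I+\ell(I+A)^{-1}$. If $\ell<200K^2$, go to (b).

(g) Let $P$ be a dyadic matrix within distance $K^{-2}$, in operator norm, of $\frac13\big(I+\sqrt\ell\,(I+A)^{-1}\big)$. Reduce $\Sigma$ to $2PP^{\mathsf T}$, and return $c$ and $P$.

We add some comments on these rules.

Merges occur at the $r$ weights $\beta,2\beta,\dots,2^{r-1}\beta$. At each of them the merged records have total weight 1, and $a$ loses $1/(2r)$. Hence $a\ge\frac12$ always, and $a=\frac12$ at (f). It follows that

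$$I+\tfrac12\ell\,\Pi\preceq\Sigma\preceq(1+2\ell)I,\qquad \ell\le300K^2,\qquad\|P\|\le7K.\tag{2.6}$$

A stage has at most $6\log K$ epochs. So a trial has $O(\lambda+\log q)$ epochs, which is at most $q/1000$ for large $C_0$.

Lemma 3.5 will show that the reductions in (f) and (g) are always possible, and that those in (e) are possible with high probability. A trial in which a required Gaussian vector cannot be generated counts as a null step.

The Appendix shows that finite arithmetic can meet the following requirements.

**(F)** Conditionally on the past, each term $\theta^\alpha\varphi(\cdot)$ used in a record differs from its exact counterpart by at most $\nu^5$ in $\|\cdot\|_2$. Each updated centre differs from the one given by the exact rule by at most $\nu^4$ in $\|\cdot\|_2$. The vectors that stand in for Gaussian ones have norm at most $1/\nu$.

The matrices $M$ and $P$ always mean those actually computed.

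A stage draws fewer than $\nu^{-4}$ Gaussian vectors, so it evaluates $\varphi_j$ only at points of norm at most $\nu^{-6}$. Since $\|B_j\|\le\sigma(7K)^j$, all queries of a trial lie in $B(x,\delta/2)$.

## 3. Convergence

Until Theorem 3.7 we consider one trial at a point $x$ that is not $(\delta,\varepsilon)$-stationary, with $u$ as in (2.1).

We may modify $f$ outside $B(x,\delta/2)$. Compose it with the projection onto the cylinder

$$\{x+tu+w:\ |t|\le\delta/2,\ w\perp u,\ |w|\le\delta/2\}\subset B(x,\delta).$$

The resulting function is $L$-Lipschitz and nonincreasing along $u$ on all of $\mathbb R^N$.

We also mollify $\varphi_0$, changing it by at most $\nu^6$, and carry this change over to the other $\varphi_j$. The change is absorbed in (F). So in each stage $\varphi$ is smooth with bounded derivatives, and

$$|\varphi|\le1,\qquad \partial_{u_j}\varphi\le0,\qquad\text{where } u_j=B_j^{-1}u/|B_j^{-1}u|.$$

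Let $J(c,\Sigma)=\mathbb E\varphi(c+z)$ with $z\sim\mathcal N(0,\Sigma)$. An exact reduction leaves the expected value of $J$ unchanged. Derivatives of $J$ are taken with respect to $c$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$|\partial_v^nJ(c,\Sigma)|\le\sqrt{n!}\,\langle v,\Sigma^{-1}v\rangle^{n/2}.\tag{3.1}$$

We shall use the Hermite decomposition $\psi=\sum_{D\ge0}\psi_D$ in standard Gaussian space [22, Chapter 11]. It has three standard properties:

- $\psi_D$ is an eigenfunction, with eigenvalue $D$, of the operator $\psi\mapsto\langle w,\nabla\psi\rangle-\operatorname{tr}\nabla^2\psi$;
- $(\nabla\psi)_D=\nabla\psi_{D+1}$, and its squared norm is $(D+1)\|\psi_{D+1}\|_2^2$;
- $\mathbb E\,\psi(w)\psi(w')=\sum_D\rho^D\|\psi_D\|_2^2$ for $\rho$-correlated standard Gaussian vectors $w,w'$.

Let $G=\Sigma^{-1/2}S$, which is a standard Gaussian matrix. Let $\theta'$ be an independent copy of $\theta$, and put $\rho=\langle\theta,\theta'\rangle$. Given $\theta$ and $\theta'$, the vectors $G\theta$ and $G\theta'$ are standard Gaussian and $\rho$-correlated. Therefore

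$$\mathbb E_G\big(\mathbb E_\theta[\theta^\alpha\psi(G\theta)]\big)^2=\sum_D\mathbb E\big[\theta^\alpha\theta'^\alpha\rho^D\big]\,\|\psi_D\|_2^2.\tag{3.2}$$

Write $k=2\kappa+1$. The odd moments of $\rho$ vanish, and

$$\mathbb E\rho^{2i}=\prod_{l=1}^i\frac{2l-1}{2\kappa+2l-1}\le\binom{i+\kappa}{\kappa}^{-1}\le\Big(\frac\kappa{i+\kappa}\Big)^\kappa.\tag{3.3}$$

Our first lemma says that averaging over a random subspace smooths $\varphi$, in mean square, in all $N$ directions. In Lemmas 3.1–3.3, $c$ and $\Sigma$ are fixed and expectations refer to the record.

**Lemma 3.1.** *For every $y$ and all unit vectors $v_1,\dots,v_n$ with $n\le2d+1$,*

$$\|\partial_{v_1}\cdots\partial_{v_n}\chi_\alpha(y)\|_2\le k^{n/2}.$$

*If $n\le2d$ and $y=0$, replacing some of these derivatives by difference quotients with step $h$ causes an error of at most $K^{O(d)}h$ in $\|\cdot\|_2$. Moreover,*

$$\|\hat g_{\alpha\gamma}-g_{\alpha\gamma}\|_2\le K^{O(d)}h.\tag{3.4}$$

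**Proof.** Let $\phi(w)=\varphi(c+y+\Sigma^{1/2}w)$. Let $\psi$ be its derivative in the directions $\Sigma^{-1/2}v_1,\dots,\Sigma^{-1/2}v_n$, which have norm at most 1. Then

$$\|\psi_D\|_2^2\le(D+n)^n\|\phi_{D+n}\|_2^2.$$

Put $i=\lfloor D/2\rfloor$. Since $n\le\kappa$, (3.3) gives $\mathbb E|\rho|^D\le(\kappa/(i+\kappa))^n$. Also $D+n\le2(i+\kappa)$. Hence (3.2) is at most $(2\kappa)^n\|\phi\|_2^2\le k^n$.

A difference quotient is an average of the corresponding derivative over points within distance $2dh$ of 0. So the second claim follows from the first, applied with $n+1$ derivatives.

Finally, by pairwise independence and (F), each value of $\chi_\alpha$ is estimated with error at most $2\sqrt\nu=2h^{6d}$ in $\|\cdot\|_2$. The difference quotients amplify this by at most $(2/h)^{2d}$. This proves (3.4). $\square$

The next lemma is the central one. The Hessian of the full $N$-dimensional average is almost a linear combination of quantities computed along $k$ directions. The coefficients depend on $\Sigma$, but the algorithm never needs them.

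**Lemma 3.2.** *There are random vectors $b_{\alpha\gamma}\in\mathbb R^N$ with $\|b_{\alpha\gamma}\|_2\le K^{O(d)}$ such that $\hat H=\sum_{\alpha,\gamma}b_{\alpha\gamma}g_{\alpha\gamma}^{\mathsf T}$ satisfies*

$$\mathbb E\big\|\Sigma^{1/2}\big(\hat H-\nabla^2J(c,\Sigma)\big)\Sigma^{1/2}\big\|_F^2\le(1200d/k)^d\le q^{-3}.$$

**Proof.** Define

$$\mathcal L\psi(w)=\langle w,\nabla\psi(w)\rangle-\operatorname{tr}(\Sigma\nabla^2\psi(w)),\qquad p(t)=\prod_{l=1}^{d-1}\Big(1-\frac t{2l}\Big).$$

Let $\Psi(w)=\nabla^2\varphi(c+w)$ and $\hat H=\mathbb E_\theta[(p(\mathcal L)\Psi)(S\theta)]$, where $p(\mathcal L)$ acts on each entry.

The operator $p(\mathcal L)$ is a combination of operators $w^\mu\partial^\gamma$ with $|\mu|\le d-1$ and $|\gamma|\le2d-2$. By (2.6), the absolute values of its coefficients sum to at most $K^{O(d)}$. At $w=S\theta$, the monomial $w^\mu$ is a polynomial of degree $|\mu|$ in $\theta$, whose coefficients have $\|\cdot\|_2$-norm at most $K^{O(d)}$. Row $i$ of $\partial^\gamma\Psi$ is $\partial^\gamma\partial_i\nabla\varphi$. Comparing with (2.4), we see that $\hat H$ has the stated form.

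Now let $\phi(w)=\varphi(c+\Sigma^{1/2}w)$. In these coordinates $\Sigma^{1/2}\Psi\Sigma^{1/2}$ becomes $\nabla^2\phi$, and $p(\mathcal L)$ multiplies the Hermite component of degree $D$ by $p(D)$. The component of degree 0 is $\Sigma^{1/2}\nabla^2J\,\Sigma^{1/2}$, and $p(0)=1$. For $i\ge1$ we have $|p(2i)|=\binom{i-1}{d-1}$, which vanishes for $i<d$.

Apply (3.2) with $\alpha=0$ to each entry, and use (3.3). The expectation in the lemma is at most

$$\sum_{i\ge d}\binom{i-1}{d-1}^2\binom{i+\kappa}\kappa^{-1}(2i+2)(2i+1)\|\phi_{2i+2}\|_2^2\ \le\ 16d^2\sup_{i\ge d}\binom id^2\binom{i+\kappa}\kappa^{-1}.$$

To bound the supremum, we use Vandermonde's identity $\binom{i+\kappa}\kappa=\sum_l\binom il\binom\kappa l$.

- If $i<4d$, take the term $l=d$. Since $\binom id\le16^d$ and $\binom\kappa d\ge(\kappa/d)^d$, the ratio is at most $(16d/\kappa)^d$.
- If $i\ge4d$, take the term $l=2d$. Here $\binom i{2d}=\binom id\binom{i-d}d\big/\binom{2d}d\ge6^{-d}\binom id^2$ and $\binom\kappa{2d}\ge(\kappa/4d)^d$. So the ratio is at most $(24d/\kappa)^d$.

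It remains to use $16d^2\le16^d$, $\kappa\ge k/3$ and (2.2). $\square$

We can now show that a record identifies directions in which the cloud may be stretched, and that it hardly obstructs $u_j$.

**Lemma 3.3.** *Let $M$ be the matrix of a record drawn at $(c,\Sigma)$ in step (d), and let $R=(I+A+M)^{-1}$. Then*

$$\mathbb EJ(c,\Sigma+\ell\beta R)\le J(c,\Sigma)+5\beta/q,\tag{3.5}$$

$$\mathbb E\langle u_j,Mu_j\rangle^{1/2}\le K^{O(d)}\eta^{-1}\big(h+h^{-2d}|\nabla J(c,\Sigma)|^{1/2}\big).\tag{3.6}$$

**Proof.** Since $R\preceq\Pi$, (2.6) gives $\ell\beta R\preceq2\beta\Sigma$. Given the record, let $v\sim\mathcal N(0,\ell\beta R)$. Then

$$J(c,\Sigma+\ell\beta R)=\mathbb E_vJ(c+v,\Sigma),\qquad \mathbb E_v\langle v,\Sigma^{-1}v\rangle^2\le12\beta^2N^2.$$

In the Taylor expansion of $J(c+v,\Sigma)$ the odd terms have mean zero. So (3.1) with $n=4$ yields

$$J(c,\Sigma+\ell\beta R)-J(c,\Sigma)\le\tfrac12\ell\beta\operatorname{tr}(R\hat H)+\beta\sqrt N\,\big\|\Sigma^{1/2}(\hat H-\nabla^2J)\Sigma^{1/2}\big\|_F+3\beta^2N^2.$$

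This holds for every outcome, so the dependence of $R$ on $S$ is harmless.

By Lemma 3.2, the middle term has mean at most $\beta/q$. The last term is at most $3\beta/q$, because $\beta\le q^{-3}$.

For the first term, (2.5) gives $R\preceq(I+\eta^{-2}\hat g_{\alpha\gamma}\hat g_{\alpha\gamma}^{\mathsf T})^{-1}$. Hence

$$|R\hat g_{\alpha\gamma}|^2\le\langle\hat g_{\alpha\gamma},R\hat g_{\alpha\gamma}\rangle\le\eta^2.$$

Together with (3.4), this shows that

$$\mathbb E|\operatorname{tr}(R\hat H)|\le\sum_{\alpha,\gamma}\|b_{\alpha\gamma}\|_2\big(\eta+\|\hat g_{\alpha\gamma}-g_{\alpha\gamma}\|_2\big)\le K^{O(d)}\eta.$$

Thus the first term also has mean at most $\beta/q$, and (3.5) follows.

To prove (3.6), put $\omega(y)=-\partial_{u_j}J(c+y,\Sigma)$. Since $\partial_{u_j}\varphi\le0$, we have $\mathbb E|\partial_{u_j}\chi_\alpha(y)|\le\omega(y)$.

The density $n_\Sigma$ of $\mathcal N(0,\Sigma)$ satisfies

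$$n_\Sigma(z-y)^2=e^{\langle y,\Sigma^{-1}y\rangle}\,n_\Sigma(z)\,n_\Sigma(z-2y).$$

Using the sign of $\partial_{u_j}\varphi$ again, we obtain $\omega(y)^2\le e^{|y|^2}\omega(0)\,\omega(2y)$ from the Cauchy–Schwarz inequality. By (3.1), $\omega(2y)\le1$. Therefore $\omega(y)\le2|\nabla J(c,\Sigma)|^{1/2}$ for $|y|\le1$.

By Lemma 3.1, $\langle\hat g_{\alpha\gamma},u_j\rangle$ is within $K^{O(d)}h$, in $\|\cdot\|_2$, of a difference quotient of order $|\gamma|$ of $\partial_{u_j}\chi_\alpha$. Consequently

$$\mathbb E|\langle\hat g_{\alpha\gamma},u_j\rangle|\le K^{O(d)}h+2(2/h)^{2d}|\nabla J(c,\Sigma)|^{1/2}.$$

Summing over $\alpha$ and $\gamma$ gives (3.6). $\square$

The purpose of centring is to make the gradient in (3.6) small.

**Lemma 3.4.** *Step (c) increases the expected value of $J$ by at most $(N+1)\nu$, and ends with $\mathbb E|\nabla J(c,\Sigma)|^2\le3\nu$.*

**Proof.** We have $\mathbb E[\varphi(c+z)z]=\Sigma\nabla J$ and $\mathbb E\langle z,\Sigma^{-1}z\rangle=N$. By (3.1), (F) and $\Sigma\succeq I$, one update changes $J$ in conditional mean by at most

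$$-\nu^2|\nabla J|^2+(N+1)\nu^4.$$

There are at most $\nu^{-3}$ updates, which gives the first claim. Next, sum this inequality over $\nu^{-3}$ updates and use $|J|\le1$. The average of $\mathbb E|\nabla J|^2$ over the possible stopping times is then at most $\nu(2+(N+1)\nu)\le3\nu$. $\square$

Call a merge *bad* if the new value of $\Sigma$ is not $\preceq$ the old one. For the analysis, we halt a trial just before its first bad merge. Call stage $j$ *misaligned* if it is completed and $|P_j^{-1}u_j|>1/K$.

**Lemma 3.5.** *The reductions in (f) and (g) are well defined. A trial is halted with probability at most $0.01$, and it has a misaligned stage with probability at most $0.01$. If $V$ is the value of $J$ at the end of the last stage, or at the time of halting, then $\mathbb EV\le0.02$.*

**Proof.** *Reductions.* Let $A'$ be the new value of $A$ in (f). Then $(I+A')^{-1}\preceq R_i\preceq\Pi$ for all records in the list. Since $a=\frac12$ and the weights sum to 1, we get $\Sigma\succeq I+\frac32\ell(I+A')^{-1}$, where $\ell$ has its old value. This is what (f) requires.

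In (g), write $\Pi=(I+A)^{-1}$ and $\bar P=\frac13(I+\sqrt\ell\,\Pi)$. Then $2\bar P^2\preceq\frac49(I+\ell\Pi)=\frac49\Sigma$. Rounding $\bar P$ to $P$ changes the left side by $O(1/K)$ in norm. Since $\Sigma\succeq I$, it follows that $2PP^{\mathsf T}\preceq\Sigma$.

*Merges.* Let $R_i,R_i'$ belong to the $i$th pair in a merge. The old value of $\Sigma$ minus the new one is

$$\ell w\,\Pi^{1/2}\Big(\frac mrI-\sum_{i=1}^m\xi_iX_i\Big)\Pi^{1/2},\qquad X_i=\Pi^{-1/2}(R_i-R_i')\Pi^{-1/2}.$$

Here the $\xi_i$ are independent random signs, and $\|X_i\|\le1$.

For fixed symmetric $N\times N$ matrices $X_i$, Tropp's inequality [24, Theorem 4.1] states that

$$\Pr\Big\{\lambda_{\max}\Big(\sum\xi_iX_i\Big)\ge t\Big\}\le N\exp\Big(-\frac{t^2}{2\|\sum X_i^2\|}\Big).$$

So a merge is bad with probability at most $Ne^{-m/(2r^2)}=Ne^{-2r}\le q^{-7}$. A trial has fewer than $q\,2^r\le2q^4$ merges.

*Alignment.* Lemma 3.4 gives $\mathbb E|\nabla J|^{1/2}\le2h^{3d}$ whenever a record is drawn. By (3.6), each record then has $\mathbb E\langle u_j,Mu_j\rangle^{1/2}\le K^{O(d)}\eta$.

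A stage draws $K^{O(1)}$ records, and $A$ is a sum of some of their matrices. By Markov's inequality, the probability that the stage is completed with $\langle u_j,Au_j\rangle>1/\ell$ is at most $q^{-2}$.

For $s\ge0$,

$$\Big(1+\frac{\sqrt\ell}{1+s}\Big)^{-2}\le\frac4\ell+s,$$

as one checks separately for $s\le1$ and $s>1$. Apply this to the eigenvalues of $A$. Outside the exceptional event, $|\bar P^{-1}u_j|^2\le45/\ell$. Since $\|\bar P^{-1}(P-\bar P)\|\le\frac12$ and $\ell\ge200K^2$, we get

$$|P^{-1}u_j|\le2\sqrt{45/\ell}\le1/K.$$

There are at most $q$ stages, so the claim about misalignment follows.

*The value of $J$.* Initially $c=0$ and $\Sigma=2I$, so $J\le L\sigma\sqrt{2N}/\tau+\nu^6\le0.01$. The value $J(c,2PP^{\mathsf T})$ at the end of one stage equals the value $J(0,2I)$ at the start of the next.

By (3.5), Lemma 3.4 and (F), a round and the reductions following it increase $\mathbb EJ$ by at most $6\beta/q$. An epoch has $1/\beta$ rounds, and a trial has at most $q/1000$ epochs. Hence $\mathbb EV\le0.01+0.006$. $\square$

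**Lemma 3.6.** *If $x$ is not $(\delta,\varepsilon)$-stationary, then a trial at $x$ is a serious step with probability at least $1/3$.*

**Proof.** Let $Y=x_T+B_Tz$, with $z\sim\mathcal N(0,2I)$ exact. If no stage is misaligned, then

$$|B_T^{-1}u|=\sigma^{-1}\prod_j|P_j^{-1}u_j|\le\sigma^{-1}K^{-T}.$$

Condition on the past and on the component of $z$ orthogonal to $u_T$. Then $Y$ is Gaussian on a line parallel to $u$, with standard deviation at least $\sqrt2\,\sigma K^T$.

By (2.1), the points of this line that lie in $B(x,\delta/2)$ and satisfy $|f-f(x)|<\tau$ form an interval of length at most $2\tau/\varepsilon$. By (2.3), this interval has probability at most

$$\frac{\tau}{\sqrt\pi\,\varepsilon\sigma K^T}\le0.002.$$

The probability that $Y\notin B(x,\delta/2)$ is less than $0.01$, by the choice of $\sigma$.

Thus, outside an event of probability at most $0.04$, the trial is not halted, $Y\in B(x,\delta/2)$, and $|f(Y)-f(x)|\ge\tau$. Let $p$ be the probability that all this holds and $f(Y)\le f(x)-\tau$.

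By Lemma 3.5, the mean of $\varphi_T(z)$ restricted to trials that are not halted is at most $0.03$. Here $\varphi_T$ is defined as in Step 2. The same mean is at least

$$(0.96-p)-p-0.04-\nu^6.$$

Hence $p\ge0.44$. The test of Step 3 accepts every decrease of at least $3\tau/4$, which leaves room for the rounding of $Y$. $\square$

Combining Lemma 3.6 with the estimates of the Appendix, we obtain the main result.

**Theorem 3.7.** *Let $f$ be locally Lipschitz and satisfy (1.1), and let its values be given by an oracle that answers repeated requests in the same way. Let $d$ and $k$ satisfy (2.2). Then Algorithm 2.1 returns a $(\delta,\varepsilon)$-stationary point with probability at least $0.99$. It uses*

$$O\big(N(k\lambda^7+\log\Gamma)\big)$$

*bits of storage, and makes at most*

$$\Gamma\log\Gamma\cdot\exp O\big(d^{3/2}\sqrt{\lambda\log q}+d^2\log q\big)$$

*function evaluations. The implied constants are absolute.*

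**Proof.** Each serious step decreases $f$ by at least $\tau/4$, so there are at most $1+4\Delta/\tau$ iterates. By Lemma 3.6, the algorithm stops at a given nonstationary iterate with conditional probability at most $1/(100(1+4\Delta/\tau))$. This proves the first claim.

Let $E=dT\log q+d^2\log K$. By (2.3), $\Delta/\tau\le\Gamma e^{O(E)}$. So the number of trials is at most $e^{O(E)}\Gamma\log\Gamma$. By Lemma A.2, each trial makes $e^{O(E)}$ evaluations, within the stated storage. Finally, the choice of $K$ and $T$ gives $E=O(d^{3/2}\sqrt{\lambda\log q}+d^2\log q)$. $\square$

Two choices of $k$ illustrate how storage can be exchanged for speed.

**Corollary 3.8.** *Under the assumptions of Theorem 3.7 on $f$ and the oracle, fix $c\in(0,1)$. A $(\delta,\varepsilon)$-stationary point can be found with probability at least $0.99$ in either of the following ways.*

(i) *With $O(N(\lambda^8+\log\Gamma))$ bits, and a number of evaluations at most*

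$$\Gamma\log\Gamma\cdot e^{O(\sqrt\lambda\log^2q+\log^3q)}\ \le\ e^{O_c(1+\log^4N)}\,(L/\varepsilon)^c\,\Gamma\log\Gamma .$$

(ii) *With $O_c(N^{1+c}\lambda^8+N\log\Gamma)$ bits, and $O_c(N^{C(c)}(L/\varepsilon)^c\,\Gamma\log\Gamma)$ evaluations, where $C(c)$ depends only on $c$.*

**Proof.** For (i), take $d=3\lceil\log q\rceil$ and the least admissible $k$, which is $O(\log q)$.

For (ii), take $d=\lceil6/c\rceil$ and the least admissible $k$, which is $O_c(q^{c/2})$. If this choice violates (2.2), then $q$ is bounded in terms of $c$, and (i) already gives the claim.

In both cases apply the inequality $\sqrt{\lambda s}\le t\lambda+s/t$ with a small $t>0$, and use the fact that every fixed power of $\log\lambda$ is $o(\lambda)$. $\square$

## 4. Conclusions

Consider Lipschitz functions whose values can be requested repeatedly, at accuracies that are high relative to the dimension. We have shown that a polylogarithmic number of stored vectors then suffices for a randomized method to come within a factor $(L/\varepsilon)^{o(1)}\log\Gamma$ of the number of steps of Goldstein's conceptual method. The quadratic cost per serious step of subgradient aggregation is therefore not forced by bounded storage.

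The result concerns complexity, and the constants are far too large for computation. The returned point is stationary with high probability, but the method does not produce a short aggregate subgradient certifying this. We have not proved a matching lower bound. In particular, we do not know whether a serious step can be made with nearly linear storage and a number of evaluations polynomial in $N$ and $\log(L/\varepsilon)$.

## Appendix

We show how to carry out a trial without storing any $N\times N$ matrix. The first lemma is standard; compare [6].

**Lemma A.1.** *Let $X$ be an $N\times N$ matrix with $O(b)$-bit dyadic entries, where $b\ge\log N$, and suppose that a subroutine supplies any requested entry. Then any minor of $X$ can be computed exactly with $(Nb)^{O(1)}$ calls to the subroutine and $O(Nb)$ further bits. The same bounds hold for computing, to $O(b)$ bits, an entry of $X^{-1}$ if $X$ is nonsingular, or an entry of the Cholesky factor if $X$ is positive definite.*

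**Proof.** After scaling, the entries are integers. For a prime $p>N$, compute the traces of the first $N$ powers modulo $p$ by repeated matrix–vector products. Newton's identities then give the determinant modulo $p$. This takes $O(N\log p)$ bits.

The determinant has $O(Nb)$ bits. It is recovered by incremental Chinese remaindering from $O(Nb)$ primes of size $(Nb)^{O(1)}$. Entries of the inverse are ratios of minors. Entries of the Cholesky factor are minors divided by square roots of products of two minors. $\square$

**Lemma A.2.** *A trial can be implemented so that (F) holds, with $O(N(k\lambda^7+\log\Gamma))$ bits and $\exp O(dT\log q+d^2\log K)$ evaluations of $f$.*

**Proof.** *Precision.* The quantities $\|B_j\|/\sigma$ and $\sigma\|B_j^{-1}\|$, and the Lipschitz constant of $\varphi_j$, are at most $(7K)^T$. The logarithms of this number and of $1/\nu$ are $O(d^2\lambda)$. We carry $O(b)$ bits, where $b$ is a sufficiently large multiple of $d^2\lambda$. Centres and the columns of $S$ are stored in the original coordinates, relative to $x$, on a grid of mesh about $2^{-b}\sigma$.

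To draw from $\mathcal N(0,C)$, round the entries of $C$ and add a small multiple of $I$. This gives a positive definite dyadic matrix $\tilde C$ with

$$C\preceq\tilde C\preceq C+2^{-b}I.$$

Apply the Cholesky factor of $\tilde C$ to a vector of standard normal variables, rounded and truncated to $[-b,b]$. A vector with law $\mathcal N(0,\tilde C)$ is the sum of independent vectors with laws $\mathcal N(0,C)$ and $\mathcal N(0,\tilde C-C)$. So the result can be coupled to an exact sample with error $K^{O(1)}2^{-b/2}$ in $\|\cdot\|_2$. Its norm is at most $1/\nu$.

The copies of $\theta$ are obtained by normalizing approximate Gaussian vectors, computed from pairwise independent strings of $O(kb)$ bits. The scheme of [4] generates these strings from a seed of $O(kb)$ bits. The resulting error is $2^{-\Omega(b)}$ in $\|\cdot\|_2$. Thus (F) holds for large enough $b$.

Once a record has been stored, all calculations with it are deterministic. Since the oracle repeats its answers, every recomputation gives the same dyadic matrices $M$ and $P$.

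*Work.* Let $W_j$ bound the number of evaluations needed to compute a product $B_jv$. Then $W_0=0$.

Consider an entry of a matrix $A$ or $A+M_i$ of stage $j$. It involves $q^{O(d)}$ estimated values of functions $\chi_\alpha$, at points $y$ of the lattice $h\mathbb Z^N$. For one such value we compute $B_jy$ *once*. The $1/\nu$ query points are then explicit linear combinations of $B_jy$ and the vectors of the record, which are already stored in the original coordinates.

So an entry costs $q^{O(d)}(W_j+1/\nu)$ evaluations. The sample size $1/\nu$ is added to $W_j$ and does not multiply it.

By Lemma A.1, a product $P_jv$ requires $q^{O(1)}$ such entries. Since $B_{j+1}v=B_j(P_jv)$,

$$W_{j+1}\le q^{O(d)}(W_j+1/\nu),\qquad\text{and hence}\qquad W_T\le q^{O(dT)}/\nu .$$

Each stage draws fewer than $\nu^{-4}$ Gaussian vectors. By two nested applications of Lemma A.1, each of them requires $q^{O(1)}$ entries of the above kind and one multiplication by $B_j$. The total is $q^{O(dT)}\nu^{-5}$, and $\log(1/\nu)=O(d^2\log K)$.

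*Storage.* The current list holds $O(mr)$ records. A trial retains $m$ records from each of its $O(\lambda)$ epochs. Since $r=O(\lambda)$, there are $O(\lambda^4)$ records in all. Each occupies $O(Nkb)$ bits, and $b=O(\lambda^3)$.

The recursion for $B_jv$ has depth at most $T\le\lambda$ and uses $O(Nb)$ bits at each level. The iterate $x$, the query point and the counters take $O(N(b+\log\Gamma))$ bits. $\square$
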